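\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MK}{\mathrm{MK}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Transportation on the Circle with Several Marginals\\ and Applications to Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex cost, the optimal transportation cost between two distributions on the circle is the minimum, over one shift, of an integral involving their quantile functions. We extend this formula to \emph{any number of probability measures} and to every cost induced by a periodic, coercive and lower semicontinuous submodular function. With three or more measures, the problem can no longer be solved by cutting the circle. Nevertheless, it reduces to the choice of one shift per measure, and the cost is jointly convex in these shifts.

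We then show that an \emph{exact} Wasserstein barycenter of circular histograms, for the distance or the squared distance, can be computed in deterministic time $N^{1+o(1)}\log^{O(1)}U$. Here $N$ is the total number of atoms and $U$ bounds the integer data; the number of histograms is unrestricted. For histograms stored as arrays, the best barycenter on the grid is found in almost linear time for every convex cost. We also prove that the usual fixed-point iteration converges geometrically from any starting point when the densities are bounded above and below. Finally, we reduce the dual minimum cost flow problem to the circular barycenter problem in linear time.
\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m$ be probability distributions on a space $X$, and let $c$ be a cost function on $X^m$. The Monge-Kantorovich problem with $m$ marginals asks for
\begin{equation}\label{eq:MK}
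\MK_c(f_1,\dots,f_m):=\inf_{\pi\in\Pi(f_1,\dots,f_m)}\int_{X^m}c\,d\pi ,
\end{equation}
where $\Pi(f_1,\dots,f_m)$ is the set of transport plans, that is, of probability measures on $X^m$ with marginals $f_1,\dots,f_m$. With two marginals, one compares distributions. With more, one can average them: the computation of a Wasserstein barycenter is an instance of~\eqref{eq:MK}, see~\cite{CE,AC}. When $X$ is a circle, the objects to be averaged may be histograms of hues, of gradient orientations, or of angular measurements in medical imaging~\cite{DRG,BP}.

On the real line, the solution is classical. If $c$ is submodular, it is optimal to match the quantiles of equal level, whatever the number of marginals~\cite{Lorentz,Carlier}.

On the circle, the case $m=2$ is well understood. After earlier work on the geodesic distance $d$ itself~\cite{WPMK,CM}, Delon, Rabin and Gousseau~\cite[Theorem~1]{DRG} proved that
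\begin{equation}\label{eq:two}
\MK_{h(d)}(f,g)=\inf_{\alpha\in\R}\int_0^1h\big(|F^{-1}(t)-G^{-1}(t+\alpha)|\big)\,dt
\end{equation}
for discrete distributions with cumulative functions $F$ and $G$, when $h$ is convex and increasing. Their proof finds a point that no mass crosses, and cuts the circle there. Delon, Salomon and Sobolevski~\cite{DSS} obtained the formula for two arbitrary measures and all periodic, coercive Monge costs. They also showed that the integral is convex in $\alpha$, which leads to a fast bisection algorithm.

Much less is available for $m\ge3$. Uniqueness and regularity have been studied on manifolds~\cite{KP} and on metric graphs~\cite{BM}. On the circle, Beraha and Pegoraro~\cite{BP} approximate the quadratic barycenter by an iteration, give an a posteriori test of its success, and leave its analysis open. Another approach replaces the distance by a linearized one~\cite{LCOT}. The exact methods that we know of rely on linear programming, which gives polynomial time in Euclidean spaces of fixed dimension~\cite{ABA}. For $N$ atoms and $L$ candidate positions, the standard program has $NL$ unknowns, and its matrix is in general not totally unimodular~\cite{Lin}.

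Our first result extends~\eqref{eq:two}, together with the convexity in the shift, to any number of marginals and to general submodular costs. The second one is an exact algorithm for barycenters of circular histograms, whose running time is almost linear in the size of the input. The convexity also yields the global convergence of the fixed-point iteration for densities bounded above and below. Lastly, we show that the minimum cost flow problem, on which our algorithm relies, is itself contained in the barycenter problem.

\paragraph{Outline}
Section~\ref{sec:main} states the formula, specializes it to barycenters, and gives the complexity result for histograms. Section~\ref{sec:iter} applies it to the fixed-point iteration. Section~\ref{sec:flow} discusses whether flow computations can be avoided. The three theorems are proved in Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C}.

\section{The Monge-Kantorovich problem with several marginals on the circle}\label{sec:main}

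\subsection{Definitions}

Let $S^1=\R/\Z$, with geodesic distance $d$. For a probability measure $f$ on $S^1$, set $F(y)=f([0,y[)$ for $y\in[0,1[$, and extend $F$ by $F(y+1)=F(y)+1$. The \emph{quantile function}
\[
Q(t)=F^{-1}(t)=\inf\{y;\ F(y)>t\}
\]
is nondecreasing and right continuous, and $Q(t+1)=Q(t)+1$. Up to a shift of its argument, every function with these three properties is a quantile function. Moreover $|Q(t)-t|<1$, and $Q$ modulo $1$ maps the Lebesgue measure of any unit interval to $f$.

For $x,y\in\R^m$, we write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. We set $\one=(1,\dots,1)$ and $\osc(x)=\max_ix_i-\min_ix_i$. A lower semicontinuous function $C:\R^m\to[0,+\infty]$ is called \emph{admissible} if it is
\begin{itemize}
\item \emph{submodular}: $C(x\wedge y)+C(x\vee y)\le C(x)+C(y)$;
\item \emph{periodic}: $C(x+\one)=C(x)$;
\item \emph{coercive}: $C(x)\to+\infty$ when $\osc(x)\to+\infty$.
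\end{itemize}
It induces on $(S^1)^m$ the lower semicontinuous \emph{ground cost}
\begin{equation}\label{eq:c}
c(x)=\min_{k\in\Z^m}C(x+k).
\end{equation}

Let $h\ge0$ be convex and increasing (increasing always means strictly increasing). Convexity gives, for real numbers $x,x',z,z'$,
\begin{equation}\label{eq:monge}
h(|x\wedge x'-z\wedge z'|)+h(|x\vee x'-z\vee z'|)\le h(|x-z|)+h(|x'-z'|).
\end{equation}
Hence $h(|x_1-x_2|)$ is admissible, with ground cost $h(d)$. For general $m$, examples include $\sum_{i<j}h(|x_i-x_j|)$ and $\osc(x)$. The ground cost of the latter is the length of the shortest arc containing the $m$ points. Note that~\eqref{eq:c} uses a single lift of each point, so the ground cost of the former differs from $\sum_{i<j}h(d(x_i,x_j))$ when $m\ge3$.

\subsection{Optimal transportation for submodular costs}

\subsubsection{An analytic formulation}

\begin{theorem}\label{th:formula}
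Let $C$ be admissible, with ground cost $c$. Let $f_1,\dots,f_m$ be probability measures on $S^1$, with quantile functions $Q_1,\dots,Q_m$, and set
\[
\Phi(\alpha)=\int_0^1C\big(Q_1(t+\alpha_1),\dots,Q_m(t+\alpha_m)\big)\,dt,\qquad\alpha\in\R^m .
\]
Then $\Phi$ is convex, submodular and invariant under the addition of multiples of $\one$, and
\begin{equation}\label{eq:formula}
\MK_c(f_1,\dots,f_m)=\min_{\alpha\in\R^m}\Phi(\alpha).
\end{equation}
If $\alpha$ minimizes $\Phi$ and $t$ is uniform on $[0,1[$, the law of $(Q_i(t+\alpha_i)\bmod 1)_{i\le m}$ is an optimal transport plan.
\end{theorem}

For $m=2$, one recovers~\eqref{eq:two}, as well as the formula and the convexity statement of~\cite{DSS}.

\paragraph{Idea of the proof}
We lift a discrete plan to a periodic family of points of $\R^m$. Replacing two incomparable points by their minimum and maximum preserves the marginals and does not increase the cost. This leads to a totally ordered family, which is described by $m$ shifts. Such exchanges are classical in Aubry-Mather theory~\cite{Bangert}, which also inspired~\cite{DSS}. General plans are treated by sampling. Convexity follows from submodularity and invariance along $\one$, a principle from the theory of L-convex functions~\cite{Murota}. The details are in Appendix~\ref{app:A}.

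\medskip
When $C$ is finite and continuous, submodularity is also \emph{necessary} for $\Phi$ to be convex for all marginals. Indeed, fix $x\in\R^m$, $i\ne j$ and $a,b\in\,]0,1[$. Choose step functions such that, at level $1/2$, $Q_i$ jumps from $x_i$ to $x_i+a$, $Q_j$ jumps from $x_j$ to $x_j+b$, and every other $Q_l$ stays at $x_l$. Place all other jumps at distinct levels modulo $1$. With $(e_l)$ the canonical basis, the slope of $s\mapsto\Phi(se_i)$ increases at $s=0$ by
\[
C(x+ae_i)+C(x+be_j)-C(x)-C(x+ae_i+be_j).
\]
These quantities must be nonnegative, and submodularity follows by adding them up.

\subsubsection{The case of barycenters}

Let $h_1,\dots,h_m:[0,\infty[\,\to[0,\infty[$ be convex and increasing. Let $Z\subset S^1$ be closed and nonempty, with preimage $\tilde Z$ in $\R$. A \emph{barycenter on $Z$} is a probability measure $g$ on $Z$ which minimizes
\[
B(g)=\sum_{i=1}^m\MK_{h_i(d)}(f_i,g).
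\]
When $Z=S^1$, we call it a \emph{free} barycenter.

\begin{corollary}\label{cor:bary}
The function $C(x)=\min_{z\in\tilde Z}\sum_ih_i(|x_i-z|)$ is admissible, and $\min B=\min\Phi$. Let $\alpha$ minimize the convex function $\Phi$, and let $z(t)$ be the smallest optimal $z$ for $x=(Q_i(t+\alpha_i))_i$. Then the law of $z(t)\bmod 1$ is a barycenter on $Z$.
\end{corollary}

\begin{proof}
The function $C$ is continuous, periodic and coercive. Let $z$ and $z'$ be optimal for $x$ and $x'$. Testing $z\wedge z'$ for $x\wedge x'$ and $z\vee z'$ for $x\vee x'$, we obtain submodularity from~\eqref{eq:monge}, as in~\cite{Topkis}. When $x\le x'$, the same inequality shows that $z\wedge z'$ is optimal for $x$. Thus $z(t)$ is nondecreasing, hence measurable, and its law $g$ satisfies $B(g)\le\Phi(\alpha)$.

Conversely, the ground cost is $c(x)=\min_{z\in Z}\sum_ih_i(d(x_i,z))$. Given any $g$ on $Z$, glue along $g$ optimal plans between $g$ and each $f_i$, as in~\cite{CE}. This gives $B(g)\ge\MK_c(f_1,\dots,f_m)=\min\Phi$.
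\end{proof}

For these particular costs, the equality $\min B=\min\Phi$ can also be deduced by applying the two-marginal formula to each pair $(f_i,g)$. Theorem~\ref{th:formula} adds the joint convexity of $\Phi$.

In the \emph{quadratic case}, $Z=S^1$ and $h_i(t)=\lambda_it^2$, with $\lambda_i>0$ and $\sum_i\lambda_i=1$. Then
\begin{equation}\label{eq:quad}
z(t)=\sum_i\lambda_iQ_i(t+\alpha_i),\qquad
\Phi(\alpha)=\sum_{i<j}\lambda_i\lambda_j\,\varphi_{ij}(\alpha_j-\alpha_i),
\end{equation}
where $\varphi_{ij}(s)=\int_0^1(Q_j(t+s)-Q_i(t))^2dt=\varphi_{ji}(-s)$. Suppose that the $f_i$ have densities with values in $[a,A]$, where $a>0$. The $Q_i$ are then Lipschitz, $Q_i'$ takes values in $[1/A,1/a]$ and has mean $1$, and $\varphi_{ij}'(s)=2\int_0^1(Q_j(t)-Q_i(t-s))Q_j'(t)\,dt$. Therefore $\varphi_{ij}$ is of class $\mathcal C^2$, with
\begin{equation}\label{eq:second}
\varphi_{ij}''(s)=2\int_0^1Q_i'(t-s)\,Q_j'(t)\,dt\in[2/A,\,2/a].
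\end{equation}

\paragraph{The circle cannot always be cut}
Take equal weights and the three densities $1+\frac12\cos2\pi(x-i/3)$, $i=1,2,3$. Adding constants to the $F_i$ only translates $\alpha$, so we may use $F_i(x)=x+\frac1{4\pi}\sin2\pi(x-i/3)$. Then $Q_{i+1}(t+1/3)=Q_i(t)+1/3$, with indices modulo $3$, and $\Phi$ is invariant under cyclic permutations of $\alpha$. By~\eqref{eq:second}, it is strictly convex modulo $\one$, so its minimizers are exactly the multiples of $\one$. If the circle is cut at $x$, the optimal cost on the resulting segment is $\Phi(F_1(x),F_2(x),F_3(x))$. The three sines have sum zero and never vanish together, so they are never all equal. Every cut thus gives a cost strictly larger than the optimum.

\subsubsection{Discrete histograms}\label{sec:hist}

We now rescale lengths and masses so that the data are integers. The bins form the discrete circle $\Z/L\Z$. Each histogram $f_i$ has integer masses with total $D$, and is given by the ordered list of its $N_i$ nonempty bins. We set $N=\sum_iN_i$. The costs $h_i:\{0,\dots,L\}\to\N$ are convex and increasing, and
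\[
U=\max\big(2,N,L,D,h_1(L),\dots,h_m(L)\big).
\]
We count arithmetic operations on integers of $O(\log U)$ bits, and evaluations of the $h_i$.

By a \emph{flow problem} on a directed graph, we mean the minimization over real numbers $(\pi_v)$ of
\begin{equation}\label{eq:flow}
\sum_vb_v\pi_v+\sum_{e=(v,v')}w_e\,(\pi_v-\pi_{v'}-\kappa_e)^+,
\end{equation}
where $b_v,\kappa_e\in\Z$ and $w_e\in\N\cup\{\infty\}$. Here $s^\pm=\max(\pm s,0)$, and $w_e=\infty$ stands for the constraint $\pi_v-\pi_{v'}\le\kappa_e$. This is the dual of the minimum cost flow problem with demands $b$, capacities $w$ and costs $\kappa$. To \emph{solve} it is to find an integer minimizer and an integer optimal flow.

\begin{theorem}\label{th:algo}
A deterministic algorithm computes an exact barycenter on $\Z/L\Z$, with integer masses, together with shifts giving optimal plans between this barycenter and each $f_i$. It solves $O(\log U)$ flow problems, each with $O(N\log U)$ vertices and arcs and with finite data bounded by $U^{O(1)}$. The number of other operations is
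\begin{itemize}
\item[(a)] $N\log^{O(1)}U$, if $h_i(t)=\lambda_it^p$ for a fixed integer $p\ge1$;
\item[(b)] $(N+m\min(N,L))\log^{O(1)}U$, for arbitrary convex costs.
\end{itemize}
The total running time is $N^{1+o(1)}\log^{O(1)}U$ in case (a), and at most $(mL)^{1+o(1)}\log^{O(1)}U$ in case (b).
\end{theorem}

Since $mL$ is the size of $m$ histograms stored as arrays, both bounds are almost linear. In case~(a), the dependence on $L$ is only polylogarithmic, so the grid can be refined. For $p=2$, the points $z(t)$ of Corollary~\ref{cor:bary} lie on the grid refined $\sum_i\lambda_i$ times. For $p=1$, they are weighted medians and lie on the original grid. Hence, \emph{for $p=1$ and $p=2$, an exact free barycenter is computed in time $N^{1+o(1)}\log^{O(1)}U$}. For other integers $p$, refining the grid $U^{O(1)}\lceil1/\eps\rceil$ times gives the free optimum up to an additive error $\eps$.

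\paragraph{Idea of the proof}
Take as unknowns the $m$ shifts and the cumulative histogram of the barycenter. The cost then has the form~\eqref{eq:flow}, but with an arc for each pair formed by an atom and a bin. To avoid this size, we maintain Kantorovich potentials and write the reduced costs as sums of $N$ periodic families of monotone terms. Once rounded to powers of two, each term has only $O(\log U)$ jumps, and each jump gives at most two arcs. Solving the rounded problem halves the gap between the optimum and the current lower bound. The encoding of an ordered variable by a chain of constraints is familiar from~\cite{Ishikawa}. The repeated approximation of a residual problem by a graph problem is used in~\cite{Axiotis} for decomposable submodular functions. The details are in Appendix~\ref{app:B}.

\section{Application to the fixed-point iteration}\label{sec:iter}

In the quadratic case, a common method is to transport the current estimate optimally to each $f_i$ and to average the destinations~\cite{AE,ZP}. This is the approach followed on the circle in~\cite{BP}. In terms of quantile functions, one starts from any $z^0$ and sets
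\[
\alpha_i^{n+1}=\operatorname*{argmin}_{s\in\R}\int_0^1\big(Q_i(t+s)-z^n(t)\big)^2dt,\qquad
z^{n+1}(t)=\sum_i\lambda_iQ_i(t+\alpha_i^{n+1}).
\]
Let $g^n$ be the law of $z^n$ modulo $1$.

\begin{proposition}
If the $f_i$ have densities with values in $[a,A]$, where $a>0$, there are a free barycenter $g$ and a constant $K$ such that $\MK_{d^2}(g^{n+1},g)^{1/2}\le K(1-a/A)^n$ for all $n\ge0$.
\end{proposition}

\begin{proof}
If $z^n=\sum_j\lambda_jQ_j(\cdot+\alpha_j)$, the function to be minimized is $\sum_j\lambda_j\varphi_{ji}(s-\alpha_j)$, up to a constant. For $n\ge1$, we thus have $\alpha^{n+1}=T(\alpha^n)$, where $T$ is defined by
\[
\sum_j\lambda_j\,\varphi_{ji}'\big(T_i(\alpha)-\alpha_j\big)=0 .
\]
By~\eqref{eq:second} and the implicit function theorem, $T$ is of class $\mathcal C^1$. Its Jacobian matrix has rows of sum $1$, and its entry $(i,j)$ is at least $\lambda_ja/A$. Subtracting these lower bounds, which do not depend on $i$, leaves a nonnegative matrix with rows of sum $1-a/A$. Hence
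\[
\osc\big(T(\alpha)-T(\alpha')\big)\le(1-a/A)\osc(\alpha-\alpha').
\]
Let $\alpha^*$ minimize $\Phi$, and let $g$ be the barycenter given by~\eqref{eq:quad}. Since $\nabla\Phi(\alpha^*)=0$ and $\varphi_{ii}'(0)=0$, we have $T(\alpha^*)=\alpha^*$. Finally, the $Q_i$ are $1/a$-Lipschitz and a common shift does not change $g^n$, so $\MK_{d^2}(g^n,g)^{1/2}\le\osc(\alpha^n-\alpha^*)/a$.
\end{proof}

The rate depends neither on $m$, nor on the weights, nor on the starting point.

\section{Is a flow solver needed to average circular histograms?}\label{sec:flow}

On the line, a quadratic barycenter is obtained by merging sorted lists, and for two histograms on the circle a bisection is enough. One may hope for an equally simple method for $m$ circular histograms. The next result shows that such a method would solve general flow problems.

\begin{theorem}\label{th:converse}
Consider a flow problem~\eqref{eq:flow} with $m\ge2$ vertices, $n\ge1$ arcs, finite data bounded by $U$, and a finite minimum. In $O(n+m)$ operations, one can build $m$ circular histograms, with $N=O(n+m)$ and $L,D\le(nmU)^{O(1)}$, which have the following property. For the free barycenter problem with $h_i(t)=t^2$, the minimum of $\Phi$ and any of its minimizers give, in $O(m)$ operations, the minimum and a minimizer of~\eqref{eq:flow}.
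\end{theorem}

\paragraph{Idea of the proof}
Each vertex becomes a histogram. Each arc becomes a pair of jumps, at nearly the same level, in two quantile functions. Such a pair contributes an absolute value to $\Phi$. Rotating the histograms then produces any desired linear term. The details are in Appendix~\ref{app:C}.

\medskip
Suppose that the factor $N^{o(1)}$ could be removed from the running time of Theorem~\ref{th:algo} for $p=2$. Then the optimal cost of a flow, and in particular the value of a maximum flow, could be computed in linear time up to logarithmic factors. Conversely, a flow solver with such a running time would remove this factor.

\section{Conclusion}

The description of circular transportation by shifted quantile functions holds for any number of marginals, and the cost remains convex in the shifts, although the reduction to the line by a cut fails. For barycenters, this description gives an exact algorithm in almost linear time, and reductions in both directions with minimum cost flows. These complexity bounds are asymptotic, and we have not tested the algorithm numerically. Any exact flow solver may be used in it, which leaves room for practical implementations.

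\appendix

\section{Appendix: Proof of Theorem~\ref{th:formula}}\label{app:A}

\subsection{Preliminary results}

\begin{lemma}\label{lem:convex}
The function $\Phi$ is invariant along $\one$, submodular, lower semicontinuous and convex, and it attains its infimum.
\end{lemma}

\begin{proof}
The integrand is $1$-periodic in $t$, which gives the invariance. Each $Q_i$ is nondecreasing, so it commutes with $\wedge$ and $\vee$, and $\Phi$ is submodular. If $\alpha^n\to\alpha$, then $Q_i(t+\alpha_i^n)\to Q_i(t+\alpha_i)$ for all but countably many $t$. Fatou's lemma then gives lower semicontinuity. Since $|Q_i(t)-t|<1$,
\begin{equation}\label{eq:coercive}
\Phi(\alpha)\ge\inf\{C(x);\ \osc(x)\ge\osc(\alpha)-2\}.
\end{equation}
Thus $\Phi$ is coercive on $\{\alpha_1=0\}$, and its infimum is attained.

To prove convexity, fix $\mu\in\R^m$ and set $\Psi(v)=\Phi(\mu+v)+\Phi(\mu-v)$. This function is invariant along $\one$. Let $|v|$ be the vector $(|v_i|)_i$. The maximum and minimum of $\mu+v$ and $\mu-v$ are $\mu\pm|v|$, so $\Psi(|v|)\le\Psi(v)$. Starting from $v^0=v$, define
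\[
v^{n+1}=\big|\,v^n-\tfrac12(\max_iv_i^n+\min_iv_i^n)\one\,\big|.
\]
Then $\Psi(v^{n+1})\le\Psi(v^n)$, and the coordinates of $v^{n+1}$ lie in $[0,\osc(v^n)/2]$. Hence $v^n\to0$ and $2\Phi(\mu)=\Psi(0)\le\liminf\Psi(v^n)\le\Psi(v)$. Being midpoint convex and lower semicontinuous, $\Phi$ is convex.
\end{proof}

\begin{proposition}\label{prop:sort}
Let $\xi^1,\dots,\xi^P\in\R^m$, and let $f_i=\frac1P\sum_k\delta_{\xi_i^k\bmod1}$. There is $\alpha\in\R^m$ such that $\Phi(\alpha)\le\frac1P\sum_kC(\xi^k)$.
\end{proposition}

\begin{proof}
Let $W(x)=\sum_{i<j}(x_i-x_j)^2$. Expanding the squares gives
\[
W(x)+W(y)-W(x\wedge y)-W(x\vee y)=2\sum_i(x_i-y_i)^+\sum_j(y_j-x_j)^+,
\]
which is positive when $x$ and $y$ are incomparable for the coordinatewise order.

Consider all families $\eta^1,\dots,\eta^P\in\R^m$ which define the same measures $f_i$ and satisfy $\sum_kC(\eta^k)\le\sum_kC(\xi^k)$. The differences $\eta_i^k-\eta_j^k$ lie in a fixed finite union of cosets of $\Z$. Hence $\sum_kW(\eta^k)$ takes finitely many values below any bound, and we can choose a family which minimizes it.

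Suppose that $\eta^k$ and $\eta^l+n\one$ are incomparable for some $n\in\Z$; this forces $k\ne l$. Replace $\eta^k$ and $\eta^l$ by the minimum and the maximum of $\eta^k$ and $\eta^l+n\one$. The $f_i$ are unchanged, $\sum C$ does not increase, and $\sum W$ decreases, which is a contradiction. All the points $\eta^k+n\one$ are therefore comparable.

Translate each $\eta^k$ by an element of $\Z\one$ so that the mean of its coordinates lies in $[0,1[$. Number these points by nondecreasing mean, and set $\eta^{k+P}=\eta^k+\one$. Comparable points are ordered as their means, so $(\eta^k)_{k\in\Z}$ is nondecreasing. Its $i$-th coordinate thus lists the lifted atoms of $f_i$ in order, with multiplicity. Consequently, there is $\alpha_i\in\frac1P\Z$ such that $Q_i(t+\alpha_i)=\eta_i^k$ for all $k$ and all $t\in[\frac{k-1}P,\frac kP[$. For this choice, $\Phi(\alpha)=\frac1P\sum_{k=1}^PC(\eta^k)$.
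\end{proof}

\subsection{Proof of Theorem~\ref{th:formula}}

For every $\alpha$, the law of $(Q_i(t+\alpha_i)\bmod1)_i$ is a plan of cost at most $\Phi(\alpha)$, since $c\le C$. By Lemma~\ref{lem:convex}, it remains to find, for each plan $\pi$ of finite cost, some $\alpha$ with $\Phi(\alpha)\le\int c\,d\pi$.

Draw independent points $\xi^1,\xi^2,\dots$ with law $\pi$. Let $F_i^P$, $Q_i^P$ and $\Phi^P$ be associated with the empirical marginals of the first $P$ points. By the law of large numbers and the Glivenko-Cantelli theorem, we can fix a realization such that
\[
\frac1P\sum_{k\le P}c(\xi^k)\to\int c\,d\pi,\qquad\eps_P:=\max_i\|F_i^P-F_i\|_\infty\to0 .
\]
Lift each $\xi^k$ to a point of $\R^m$ which attains the minimum in~\eqref{eq:c}. Proposition~\ref{prop:sort} gives $\alpha^P$ with $\Phi^P(\alpha^P)\le\frac1P\sum_{k\le P}c(\xi^k)$, and we may assume that $\alpha_1^P=0$. The bound~\eqref{eq:coercive} does not depend on the marginals, so $(\alpha^P)$ is bounded. We pass to a subsequence converging to some $\alpha$.

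Since $Q_i(s-\eps_P)\le Q_i^P(s)\le Q_i(s+\eps_P)$, we have $Q_i^P(t+\alpha_i^P)\to Q_i(t+\alpha_i)$ for all but countably many $t$. By the lower semicontinuity of $C$ and Fatou's lemma, $\Phi(\alpha)\le\liminf\Phi^P(\alpha^P)\le\int c\,d\pi$. \qed

\section{Appendix: Proof of Theorem~\ref{th:algo}}\label{app:B}

\subsection{Introduction}

\subsubsection{Flows}

We use the following theorem of van den Brand et al.~\cite[Theorem~1.1]{Brand}, which builds on~\cite{Chen}. On a graph with $n$ arcs, with integer demands and capacities bounded by $U_1$ and integer costs bounded by $U_2$, an exact minimum cost flow can be computed deterministically in time $n^{1+o(1)}\log U_1\log U_2$.

We also use standard facts on flows~\cite{AMO}. If~\eqref{eq:flow} has a finite minimum $V$, it has an integer minimizer and an integer optimal flow $y$, with $0\le y_e\le w_e$. Flow conservation and strong duality together say that
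\begin{equation}\label{eq:cert}
\sum_vb_v\pi_v+\sum_{e=(v,v')}y_e(\pi_v-\pi_{v'}-\kappa_e)=V\qquad\text{for every }\pi .
\end{equation}
To compute $y$, infinite capacities may be replaced by the sum of the finite capacities and of the $|b_v|$. Up to sign, a minimizer is given by the distances, in the residual graph of the original network, from a new source joined to all vertices at zero cost. These distances require one more flow computation: send a unit from the source to each vertex, and add up the costs along the arcs which carry flow. The flow problems of Theorem~\ref{th:algo} can thus be solved in time $N^{1+o(1)}\log^{O(1)}U$.

\subsubsection{Potentials}

Extend $h_i$ beyond $L$ as an affine function of slope $h_i(L)-h_i(L-1)$. Let $x_{i1}<\dots<x_{iN_i}$ be the nonempty bins of $f_i$ in $[0,L[$, and let $f_{ij}$ be their masses. We extend them to all $j\in\Z$ by $x_{i,j+N_i}=x_{ij}+L$ and $f_{i,j+N_i}=f_{ij}$. The cumulative masses are defined by $F_{i0}=0$ and $F_{ij}-F_{i,j-1}=f_{ij}$.

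A \emph{potential} is a family of integers $u=(u_{ij})$ with $u_{i,j+N_i}=u_{ij}$. For $z\in\Z$, set
\[
a_{ij}(z)=h_i(|x_{ij}-z|)-u_{ij},\qquad v_i(z)=\min_{j\in\Z}a_{ij}(z),\qquad r_{ij}=a_{ij}-v_i\ge0 .
\]
An index $j$ attaining this minimum satisfies $|x_{ij}-z|\le L/2$, and $v_i$ is $L$-periodic. By convexity of $h_i$,
\begin{equation}\label{eq:mono}
a_{ij}-a_{ij'}\ \text{ is nondecreasing in $z$ whenever }j\le j'.
\end{equation}
Let $v=\sum_iv_i$ and $\gamma=v-\min v$. Writing $\langle f,u\rangle=\sum_i\sum_{j=1}^{N_i}f_{ij}u_{ij}$, we define
\[
\ell(u)=\langle f,u\rangle+D\min v .
\]
Let $B^*$ be the minimum of $B$ over all nonnegative measures of mass $D$ on $\Z/L\Z$. Since $h_i(d(x_{ij},z))\ge u_{ij}+v_i(z)$, every potential satisfies $\ell(u)\le B^*$. We call $u$ \emph{tight} if each $r_{ij}$ vanishes somewhere.

\subsection{Preliminary results}

\begin{proposition}\label{prop:step}
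Given a potential $u$ bounded by $U^{O(1)}$, one can compute a potential $u'$ bounded by $U$, a potential $e$ bounded by a fixed power of $U$, an integer histogram $g$ of mass $D$, and an integer $V\ge0$, such that $\ell(u')\ge\ell(u)$ and
\begin{equation}\label{eq:step}
\ell(u')+V\le\ell(u'+e)\le B^*\le B(g)\le\ell(u')+2V .
\end{equation}
This takes one flow problem, and a number of other operations, within the bounds of Theorem~\ref{th:algo}.
\end{proposition}

The proof uses two lemmas. In their proofs, the index $i$ is fixed and omitted.

\begin{lemma}\label{lem:tight}
In $O(N\log U)$ operations, one can replace $u$ by a tight potential bounded by $U$, without decreasing $\ell$. One also obtains, for each $i$, a partition of $\{0,\dots,L-1\}$ into $O(N_i)$ intervals, on each of which $v_i$ equals a known function $a_{ij}$.
\end{lemma}

\begin{proof}
Let $q(z)$ be the smallest index attaining $\min_ja_j(z)$. By~\eqref{eq:mono}, $q$ is nondecreasing, and $q(z+L)=q(z)+N_i$. To compute it on $[0,L[$, insert in increasing order the $3N_i$ indices with $x_j\in[-L,2L[$, and keep the intervals of the current lower envelope on a stack. By~\eqref{eq:mono}, each new function lies strictly below this envelope on a final segment. We remove the intervals that this segment covers, and locate its first point by bisection. This takes $O(N_i\log U)$ operations.

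Fix $j$, and let $z^*$ be the last integer with $q(z^*)\le j$. If $z<z^*$ and $l=q(z+1)$, then $l\le j$, and~\eqref{eq:mono} gives
\[
r_j(z+1)=(a_j-a_l)(z+1)\le(a_j-a_l)(z)\le r_j(z).
\]
If $z>z^*$, the same argument with $l=q(z)>j$ gives $r_j(z)\le r_j(z+1)$. So $\min r_j$ is attained at $z^*$ or $z^*+1$.

Add $\min r_j$ to each $u_j$. The lower envelope and its intervals remain valid, the potential becomes tight, and $\ell$ does not decrease. We now have $u_j=\min_z\big(h(d(x_j,z))-\min_la_l(z)\big)$, so any two $u_j$ differ by at most $U$. Subtracting $u_1$ from all of them leaves $\ell$ unchanged.
\end{proof}

\begin{lemma}\label{lem:split}
Let $u$ be tight, and set $\Delta_{ij}=a_{ij}-a_{i,j+1}$. This function is nondecreasing. It is constant and nonpositive for $z\le x_{ij}-L$, and constant and nonnegative for $z\ge x_{i,j+1}+L$. Moreover,
\begin{equation}\label{eq:split}
r_{ij}(z)=\sum_{j'\ge j}\Delta_{ij'}(z)^++\sum_{j'<j}\Delta_{ij'}(z)^- .
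\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is~\eqref{eq:mono}, and constancy holds because $h$ is affine beyond $L$. Let $\zeta_j$ be a zero of $r_j$. Then $\Delta_j(\zeta_j)\le0\le\Delta_j(\zeta_{j+1})$, which gives the signs.

Fix $z$, and $l$ such that $r_l(z)=0$. We claim that $\Delta_j(z)\le0$ for $j\ge l$. If $z\le\zeta_j$, this follows from monotonicity. If $z>\zeta_j$, then $(a_l-a_j)(z)\ge(a_l-a_j)(\zeta_j)\ge0$, so $r_j(z)=0$ and the claim holds again. Symmetrically, comparing $z$ with $\zeta_{j+1}$ gives $\Delta_j(z)\ge0$ for $j<l$. The right side of~\eqref{eq:split} therefore telescopes to $a_j(z)-a_l(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $u'$ be given by Lemma~\ref{lem:tight}. All the functions below refer to $u'$.

\emph{Step 1: rounding.}
Define $\tilde\Delta_{ij}(z)$ by keeping the sign of $\Delta_{ij}(z)$ and rounding its absolute value down to a power of two; zero is left unchanged. Define $\tilde r_{ij}$ by~\eqref{eq:split}, with $\tilde\Delta$ in place of $\Delta$. Then
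\begin{equation}\label{eq:factor}
0\le\tilde r_{ij}\le r_{ij}\le2\tilde r_{ij}.
\end{equation}
The function $\tilde\Delta_{ij}$ is nondecreasing and bounded by $UL+2U$. It thus has $O(\log U)$ jumps, which we find by bisection in $[x_{ij}-L,x_{i,j+1}+L]$.

\emph{Step 2: cells.}
Split $\Z$ into intervals, called cells. A new cell starts at each $x_{ij}$, at each integer congruent modulo $L$ to the first point of an interval of Lemma~\ref{lem:tight}, and at each $z$ such that $\tilde\Delta_{ij}(z)\ne\tilde\Delta_{ij}(z-1)$ for some $i,j$. Since $\Delta_{i,j+N_i}(z+L)=\Delta_{ij}(z)$, this partition is $L$-periodic. It has $K$ cells per period, with $K\le L$ and $K=O(N\log U)$. We number the cells in order, those of $[0,L[$ being $1,\dots,K$.

On each cell, every $\tilde r_{ij}$ is constant and $v$ is convex. We find by bisection a minimizer $z_k$ of $v$ on cell $k$, with $z_{k+K}=z_k+L$, and set $\gamma_k=\gamma(z_k)$. In case~(b), an evaluation of $v$ takes $O(m)$ operations, for a total of $O(mK\log U)$. In case~(a), each $v_i$ is a polynomial of degree at most $p$ on each cell, and this polynomial changes $O(N_i)$ times per period. Sweeping the cells in order, we maintain the coefficients of $v$ with $O(N)$ updates, and an evaluation takes $O(1)$ operations.

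\emph{Step 3: the flow problem.}
The unknowns are $\beta_1,\dots,\beta_m$ and $G_1,\dots,G_K$. We set $G_{k+K}=G_k+D$ and impose $G_{k-1}\le G_k$. For $t\in\R$, define the indices $j_i(t)$ and $k(t)$ by
\[
j_i(t)=j\iff F_{i,j-1}\le t-\beta_i<F_{ij},\qquad k(t)=k\iff G_{k-1}\le t<G_k .
\]
Thus $-\beta_i$ is the shift of $f_i$. We minimize
\[
J(\beta,G)=\int_0^D\Big(\gamma_{k(t)}+\sum_i\tilde r_{i,j_i(t)}(z_{k(t)})\Big)dt\ \ge0 .
\]

To put $J$ in the form~\eqref{eq:flow}, consider any array $y=(y_{ijk})$ with $y_{i,j+N_i,k+K}=y_{ijk}$ and with finitely many nonzero entries for each $(i,j)$. The sums
\[
(S^+y)_{ijk}=\sum_{j'\ge j,\ k'<k}y_{ij'k'},\qquad(S^-y)_{ijk}=\sum_{j'<j,\ k'\ge k}y_{ij'k'}
\]
have finitely many nonzero terms. Set $\tau_{ijk}=F_{ij}+\beta_i-G_k$, and let $\sum'$ denote summation over $i\le m$, $1\le j\le N_i$ and $k\in\Z$. Then
\begin{equation}\label{eq:unfold}
\sum_i\int_0^D(S^\pm y)_{i,j_i(t),k(t)}\,dt={\sum}'\,y_{ijk}\,\tau_{ijk}^\pm .
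\end{equation}
Indeed, $y_{ijk}$ appears in $(S^+y)_{i,j_i(t),k(t)}$ exactly when $G_k\le t<F_{ij}+\beta_i$, an interval of length $\tau_{ijk}^+$. Adding $(N_i,K)$ to $(j,k)$ translates this interval by $D$, so its translates meet $[0,D[$ in a total length $\tau_{ijk}^+$. For $S^-$, the interval is $F_{ij}+\beta_i\le t<G_k$.

Now define the nonnegative integers
\[
w_{ijk}=\tilde\Delta_{ij}(z_{k+1})^+-\tilde\Delta_{ij}(z_k)^+,\qquad
w'_{ijk}=\tilde\Delta_{ij}(z_k)^--\tilde\Delta_{ij}(z_{k+1})^- .
\]
By the signs in Lemma~\ref{lem:split}, summation in $k'$ telescopes, and $\tilde r_{ij}(z_k)=(S^+w+S^-w')_{ijk}$. Hence
\[
J(\beta,G)=\sum_{k=1}^K\gamma_k(G_k-G_{k-1})+{\sum}'\big(w_{ijk}\tau_{ijk}^++w'_{ijk}\tau_{ijk}^-\big).
\]
Up to an integer constant, this is a flow problem with $m+K$ vertices. For each $(i,j)$ with $1\le j\le N_i$, only $O(\log U)$ coefficients are nonzero, and their indices $k$ lie within a bounded number of periods of $\{1,\dots,K\}$. There are thus $O(N\log U)$ arcs, and the finite data are bounded by $U^{O(1)}$. Let $V\ge0$ be the minimum of $J$, which is an integer.

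\emph{Step 4: the upper bound.}
Take an integer minimizer $(\beta,G)$, and let $g=\sum_{k=1}^K(G_k-G_{k-1})\delta_{z_k}$. Modulo $L$, the map $t\mapsto(x_{i,j_i(t)},z_{k(t)})$ on $[0,D[$ defines a plan between $f_i$ and $g$. By~\eqref{eq:factor} and $\gamma\ge0$,
\begin{align}
B(g)&\le\sum_i\int_0^Dh_i\big(|x_{i,j_i(t)}-z_{k(t)}|\big)\,dt\label{eq:upper}\\
&=\ell(u')+\int_0^D\Big(\gamma_{k(t)}+\sum_ir_{i,j_i(t)}(z_{k(t)})\Big)dt\ \le\ \ell(u')+2V.\notag
\end{align}

\emph{Step 5: the lower bound.}
By~\eqref{eq:cert}, an optimal flow provides integers $y_{ijk}\in[-w'_{ijk},w_{ijk}]$ and $\eta_k\ge0$ such that
\begin{equation}\label{eq:identity}
\sum_{k=1}^K(\gamma_k-\eta_k)(G_k-G_{k-1})+{\sum}'\,y_{ijk}\tau_{ijk}=V\qquad\text{for all }(\beta,G).
\end{equation}
We extend $y$ by $y_{i,j+N_i,k+K}=y_{ijk}$. The coefficient of $\beta_i$ in~\eqref{eq:identity} vanishes, that is, $\sum_{j=1}^{N_i}\sum_ky_{ijk}=0$. The relations
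\[
e_{i1}=0,\qquad e_{ij}-e_{i,j+1}=\sum_{k\in\Z}y_{ijk}
\]
therefore define a potential $e$, which is bounded by $O(U^3)$.

Let $\rho=S^+y-S^-y$. The bounds on $y$ give $\rho_{ijk}\le\tilde r_{ij}(z_k)$. Furthermore, $\rho_{ijk}-\rho_{i,j+1,k}=\sum_{k'}y_{ijk'}$, so that
\[
\rho_{ijk}=e_{ij}+\sigma_{ik}
\]
for some numbers $\sigma_{ik}$. These are $K$-periodic in $k$, by the periodicity of $\rho$ and $e$. Subtracting the two identities~\eqref{eq:unfold}, we get, for every feasible $(\beta,G)$,
\[
{\sum}'\,y_{ijk}\tau_{ijk}=\langle f,e\rangle+\sum_{k=1}^K(G_k-G_{k-1})\sum_i\sigma_{ik}.
\]
Insert this in~\eqref{eq:identity}, and choose $G$ with the whole mass $D$ at a single index $k$. As $\eta_k\ge0$, we obtain
\begin{equation}\label{eq:cell}
\langle f,e\rangle+D\Big(\gamma_k+\sum_i\sigma_{ik}\Big)\ge V\qquad\text{for every }k .
\end{equation}
If $z$ lies in cell $k$, then $r_{ij}(z)\ge\tilde r_{ij}(z)=\tilde r_{ij}(z_k)\ge e_{ij}+\sigma_{ik}$, and $\gamma(z)\ge\gamma_k$. Therefore
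\[
\sum_i\min_j\big(a_{ij}(z)-e_{ij}\big)\ge\min v+\gamma_k+\sum_i\sigma_{ik}.
\]
The left side is the function $v$ associated with $u'+e$. With~\eqref{eq:cell}, this gives $\ell(u'+e)\ge\ell(u')+V$, and~\eqref{eq:step} is proved.
\end{proof}

\subsection{Proof of Theorem~\ref{th:algo}}

Start from $u=0$, for which $B^*-\ell(u)\le mDU\le U^3$. Apply Proposition~\ref{prop:step}. If $V=0$, return $g$ and the shifts $-\beta_i$. Otherwise, repeat with $u'+e$ in place of $u$.

By~\eqref{eq:step}, the gap $\delta=B^*-\ell(u')$ satisfies $V\le\delta\le2V$, and the next gap is at most $\delta-V\le\delta/2$. After $O(\log U)$ rounds we have $\delta<1$, so the integer $V$ vanishes. Then $B(g)=B^*$. Equality also holds in~\eqref{eq:upper}, so the $m$ plans given by the shifts are optimal. The running times follow from Proposition~\ref{prop:step} and the flow algorithm quoted above, using $N\le mL$ in case~(b). \qed

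\section{Appendix: Proof of Theorem~\ref{th:converse}}\label{app:C}

\emph{Step 1: normalization.}
Discard loops and arcs of zero capacity, and use $2s^+=|s|+s$. Up to a factor $2$, an additive constant and a change of the integers $b_i$, the function~\eqref{eq:flow} becomes
\[
E(\pi)=\sum_{i=1}^mb_i\pi_i+\sum_{e=(i,j)}w_e|\pi_i-\pi_j-\kappa_e| .
\]
Since its minimum is finite, $\sum_ib_i=0$. Let $R=m\max(1,\max_e|\kappa_e|)$. The minimizer given by residual distances satisfies $|\pi_i-\pi_1|\le R$. For each $i\ge2$, add the two terms $|\pi_i-\pi_1\pm R|$. Their sum is $2R$ if $|\pi_i-\pi_1|\le R$, and is larger otherwise. We may thus assume that all minimizers of $E$ with $\pi_1=0$ lie in $[-R,R]^m$, and that $|\kappa_e|\le R$. We still number the arcs $1,\dots,n$.

\emph{Step 2: the histograms.}
Set $D=8R(n+m+1)$ and $W=1+\sum_ew_e$. We create jumps $a$, each with an owner in $\{1,\dots,m\}$, a level $t_a$ and a positive integer weight $\omega_a$.
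\begin{itemize}
\item Each arc $e=(i,j)$ gives $i$ a jump of weight $w_e$ at level $(8Re+\kappa_e)/D$, and gives $j$ a jump of weight $1$ at level $8Re/D$.
\item Each $i$ receives one more jump, at level $8R(n+i)/D$, which brings the total weight of its jumps to $W$.
\end{itemize}
For numbers $\theta_i$ of sum zero, to be chosen below, let
\[
Q_i(t)=\theta_i+\frac1W\sum_{a\text{ owned by }i}\omega_a\lfloor t-t_a+1\rfloor .
\]
Up to a shift of its argument, $Q_i$ is the quantile function of a measure $f_i$ on $S^1$. This shift is found by scanning the jumps, and it only translates $\alpha$. The $f_i$ have $2n+m$ atoms in total, and their masses are multiples of $1/D$.

\emph{Step 3: computation of $\Phi$.}
Here $C(x)=\sum_ix_i^2-\frac1m(\sum_ix_i)^2$. Let $\alpha=\pi/D$, with $\pi$ in the box $\Omega=\,]-2R,2R[^m$. If $i$ owns $a$, set $s_a=t_a-\alpha_i$. These numbers lie in $]0,1[$. Their order does not depend on $\pi\in\Omega$, except between the two jumps of one arc. For $t\in[0,1[$, the integer $\lfloor t-s_a+1\rfloor$ is $0$ if $t<s_a$, and $1$ otherwise. When $\theta=0$, we therefore have
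\[
mW^2\,\Phi(\alpha)=\sum_{a,a'}\chi_{aa'}\,\omega_a\omega_{a'}\big(1-\max(s_a,s_{a'})\big),
\]
where the sum is over ordered pairs, and $\chi_{aa'}$ is $m-1$ if $a$ and $a'$ have the same owner and $-1$ otherwise. The two jumps $a\ne a'$ of an arc $e=(i,j)$ contribute, through $(a,a')$ and $(a',a)$,
\[
w_e\big(s_a+s_{a'}-2+|s_a-s_{a'}|\big),\qquad\text{with}\quad D|s_a-s_{a'}|=|\pi_i-\pi_j-\kappa_e| .
\]
All other terms are affine on $\Omega$. Hence, for $\theta=0$,
\[
DmW^2\,\Phi(\pi/D)=A+\sum_ib_i'\pi_i+\sum_{e=(i,j)}w_e|\pi_i-\pi_j-\kappa_e| .
\]
The integers $A$ and $b_i'$ are obtained in $O(n+m)$ operations from partial sums of the weights, taken globally and for each owner. Invariance along $\one$ gives $\sum_ib_i'=0$.

For general $\theta$ of sum zero, $C(x+\theta)=C(x)+2\sum_i\theta_ix_i+\sum_i\theta_i^2$. Moreover, $\int_0^1Q_i(t+\alpha_i)\,dt-\alpha_i$ does not depend on $\alpha_i$. So $\theta$ adds $2mW^2\sum_i\theta_i\pi_i$, and an explicit constant, to the last display. We choose $L=2mW^2$ and $\theta_i=(b_i-b_i')/L$. All atoms then lie at multiples of $1/L$, and
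\[
DmW^2\,\Phi(\pi/D)=A'+E(\pi)\qquad\text{on }\Omega,
\]
with a known constant $A'$.

\emph{Step 4: conclusion.}
Normalize $\pi_1=0$. A minimizer $\pi^*$ of $E$ lies in $\Omega$. It is thus a local minimizer of $\Phi(\cdot/D)$, hence a global one by Theorem~\ref{th:formula}. This gives $\min E=DmW^2\min\Phi-A'$.

Let $\pi$ be any minimizer of $\Phi(\cdot/D)$. By convexity, the whole segment $[\pi^*,\pi]$ consists of minimizers. If $\pi$ were outside $[-R,R]^m$, this segment would meet $\Omega\setminus[-R,R]^m$ at a minimizer of $E$, which Step~1 excludes. So $\pi$ lies in $\Omega$ and minimizes $E$. \qed

\begin{thebibliography}{99}\small
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AMO} R. Ahuja, T. Magnanti and J. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{ABA} J. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.} 22, 2021.
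\bibitem{AE} P. \'Alvarez-Esteban, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441, 2016.
\bibitem{Axiotis} K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski and A. Vladu. Decomposable submodular function minimization via maximum flow. \emph{ICML}, 2021.
\bibitem{Bangert} V. Bangert. Mather sets for twist maps and geodesics on tori. \emph{Dynamics Reported} 1, 1988.
\bibitem{BP} M. Beraha and M. Pegoraro. Wasserstein principal component analysis for circular measures. arXiv:2304.02402, 2023.
\bibitem{BM} J. Bertrand and J. Ma. Wasserstein barycenters on metric graphs. arXiv:2604.17924, 2026.
\bibitem{Brand} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023. arXiv:2309.16629.
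\bibitem{CM} C. Cabrelli and U. Molter. The Kantorovich metric for probability measures on the circle. \emph{J. Comput. Appl. Math.} 57, 1995.
\bibitem{Carlier} G. Carlier. On a class of multidimensional optimal transportation problems. \emph{J. Convex Anal.} 10, 2003.
\bibitem{CE} G. Carlier and I. Ekeland. Matching for teams. \emph{Econom. Theory} 42, 2010.
\bibitem{Chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
\bibitem{DRG} J. Delon, J. Rabin and Y. Gousseau. Transportation distances on the circle and applications. arXiv:0906.5499, 2009.
\bibitem{DSS} J. Delon, J. Salomon and A. Sobolevski. Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.} 70, 2010.
\bibitem{LCOT} R. D\'iaz Mart\'in et al. LCOT: Linear circular optimal transport. arXiv:2310.06002, 2023.
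\bibitem{Ishikawa} H. Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25, 2003.
\bibitem{KP} Y.-H. Kim and B. Pass. Multi-marginal optimal transport on Riemannian manifolds. \emph{Amer. J. Math.} 137, 2015.
\bibitem{Lin} T. Lin, N. Ho, X. Chen, M. Cuturi and M. I. Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. \emph{NeurIPS}, 2020.
\bibitem{Lorentz} G. G. Lorentz. An inequality for rearrangements. \emph{Amer. Math. Monthly} 60, 1953.
\bibitem{Murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{Topkis} D. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{WPMK} M. Werman, S. Peleg, R. Melter and T. Y. Kong. Bipartite graph matching for points on a line or a circle. \emph{J. Algorithms} 7, 1986.
\bibitem{ZP} Y. Zemel and V. Panaretos. Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli} 25, 2019.
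\end{thebibliography}

\end{document}
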